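\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{When Is Artificial Superintelligence Useful? \\ Equilibria in the Economy of Multiple Agents \\ with Differentiated Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Lu, Xu, Xu and Zheng showed that, in a Markov chain economy of far-sighted agents, a superintelligence may trade with no human in any equilibrium. In their model all products are perfect substitutes. We keep its fixed prices and stationary spending patterns, let each agent sell a different product, and study when trade survives among any number of agents.

First, suppose that every agent wants its own product and has a constant elasticity of substitution in $(1,\infty)$, and that one agent, the superintelligence, has quality $Q$. For large $Q$, on any demand network, and for almost all elasticities, we determine exactly which humans trade with it in some equilibrium, and the power of $Q$ at which their best equilibrium utility grows. For one AI and one human who want each other's products, the threshold is $\sigma_{\rm AI}+1/\sigma_{\rm human}=2$. In particular, a strong enough superintelligence is useless whenever all agents share one elasticity greater than $1$.

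Second, suppose that products are complements. On a strongly connected network, at most one equilibrium gives everyone positive utility. For Cobb--Douglas agents it exists exactly when the preference weights fractionally pack more than one spanning tree. With discounting, Cobb--Douglas agents always have a unique equilibrium. As they become patient, trade survives exactly inside the groups that satisfy this packing condition.
\end{abstract}

\newpage

\section{Introduction}

AI agents are becoming buyers and sellers in their own right, and some of them may become far more capable than the humans they trade with. A basic question for the economics of AI is whether humans will then still take part in the same economy. A better product helps a human only if the money spent on it eventually comes back as income.

\citet{cai2026} made this question precise, building on the theory of real price of \citet{cai2023}. Each agent fixes how to divide its currency among the sellers, currency moves according to the resulting Markov chain, and each agent maximizes its long-run utility. They solved the two-agent game, where trade requires each side to double its marginal utility. For larger economies they exhibited particular equilibria, and showed in a four-agent economy that uniformly more powerful agents do not trade with less capable ones. \citet{yang2026} later placed the same trading game in a framework of Markov decision processes.

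The utilities in \citet{cai2026} are linear, so a superintelligence has no use for an inferior human product. One might therefore expect the uselessness of superintelligence to disappear as soon as agents value variety, since every agent then has an infinite marginal utility for the first unit of each product it wants. Is that so? If humans can benefit, which ones do, and by how much? And what replaces the doubling condition in a network of many agents? Different product types, discounting and currency growth are all listed as future directions by \citet{cai2026}. This paper answers these questions in two regimes, each on networks of arbitrary size.

We first consider substitutes. Agent $j$ wants its own product, possibly among others, and has a constant elasticity of substitution $\sigma_j\in(1,\infty)$. One agent is $Q$ times as productive as the rest, with $Q$ large. Theorem~\ref{thm:one} shows that, apart from ties, a human can trade with this agent in equilibrium if and only if it is reached by a supply chain along which the elasticities satisfy explicit inequalities. The theorem also gives the exact growth exponent of the human's best equilibrium utility. One equilibrium attains the exponents of all humans at once. For a chain with a single link, the inequality is
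\[
\sigma_{\rm AI}+\frac{1}{\sigma_{\rm human}}<2 .
\]
This fails whenever the two elasticities are equal. Thus, when all agents share an elasticity greater than $1$, however slightly, a strong enough superintelligence trades with no human in any equilibrium. The same holds with many superintelligences (Theorem~\ref{thm:many}).

We then consider complements, a class that includes Cobb--Douglas utilities and constant elasticities below $1$. On a strongly connected network, at most one equilibrium gives every agent positive utility, and Theorem~\ref{thm:exist} gives a necessary and sufficient condition for it to exist. For Cobb--Douglas agents the condition reads as follows: for every division of the agents into $k\ge2$ groups, the total preference weight on other groups' products exceeds $k-1$. This is the strict form of the tree packing condition of \citet{tutte1961} and \citet{nash1961}. When it fails, the discounted economy still has a unique equilibrium. Theorem~\ref{thm:blocs} identifies the blocs into which that economy splits as agents become patient.

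Both parts rest on one identity. Without discounting, the share of its budget that an agent devotes to a seller, measured at real prices, is the currency flow on that link plus the probability that the link belongs to a random spanning tree.

Several of our tools come from work on centrality games. \citet{hopcroft2008} described best responses in the PageRank game through hitting times. \citet{cominetti2022} obtained a potential function from the Markov chain tree theorem, and related potentials are used by \citet{catalano2025} and \citet{mandel2024}. Our potential is of this kind, with added utility terms. \citet{kouroupas2015} proved that an equilibrium exists when each payoff is PageRank times a concave quality, which is essentially our discounted game. The convexity of tree polynomials in logarithmic coordinates is familiar from maximum-entropy spanning trees \citep{asadpour2017}. To our knowledge, the supply chain criterion, the uniqueness and tree packing results for this game, and the decomposition into blocs are new.

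Section~\ref{sec:model} sets up the model, and Section~\ref{sec:forest} derives the identity. Sections~\ref{sec:subs} and \ref{sec:comp} treat substitutes and complements. Section~\ref{sec:concl} concludes and lists the cases that remain open.

\section{Mathematical Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge 2$. Agent $j$ chooses the column $P_{:j}$ of a spending matrix $P$. The entry $P_{ij}\ge0$ is the fraction of its currency that Agent $j$ pays to Agent $i$ in each episode, and $\sum_iP_{ij}=1$. The entry $P_{jj}$ is self-production. The initial currency vector $x^0$ has positive entries that sum to $1$.

For a discount factor $\delta\in(0,1]$, put $\epsilon=1-\delta$ and
\[
x=\epsilon\sum_{k\ge0}\delta^kP^kx^0\quad(\delta<1),\qquad
x=\lim_{T\to\infty}\frac1T\sum_{k<T}P^kx^0\quad(\delta=1).
\]
In both cases $x=\delta Px+\epsilon x^0$. The case $\delta=1$ is that of \citet{cai2026}. For $\delta<1$, the vector $x$ also gives the long-run currency shares when new currency is issued at rate $1/\delta-1$ and handed out in the proportions $x^0$. We call $y_{ij}=P_{ij}x_j$ the \emph{flow} on the arc $j\to i$.

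Each agent sells one product. The \emph{demand graph} $G$ has an arc $j\to i$ when Agent $j$ wants the product of Agent $i$. Loops are allowed, and everyone wants at least one product. Agent $j$ has a continuous utility function $u_j:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ that is homogeneous of degree one and depends only on the products it wants. Where the amounts of these products are all positive, $u_j$ has continuous and positive partial derivatives in them. The payoff of Agent $j$ is
\[
V_j=x_j\,u_j(P_{:j})=u_j(y_{:j}).
\]
An \emph{equilibrium} is a spending matrix at which no agent can raise its payoff by changing its own column.

The main example is the utility with constant elasticity of substitution (CES),
\begin{equation}\label{eq:ces}
u_j(p)=\Big(\sum_{i:\,a_{ij}>0}a_{ij}(U_{ij}p_i)^{\rho_j}\Big)^{1/\rho_j},\qquad \rho_j=1-\frac1{\sigma_j}.
\end{equation}
Here $U_{ij}>0$ is the quality obtained per dollar, and $\sigma_j>0$ is the elasticity of substitution. The weights $a_{ij}\ge 0$ are positive exactly on the arcs $j\to i$ of $G$, and $\sum_ia_{ij}=1$. For $\sigma_j=1$, formula \eqref{eq:ces} is read as the Cobb--Douglas utility $\prod_i(U_{ij}p_i)^{a_{ij}}$. The limit $\sigma_j\to\infty$ is the linear utility of \citet{cai2026}.

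\section{Stationary distribution and real prices for $n$ agents}\label{sec:forest}

A \emph{forest} $F$ is a set of arcs between distinct agents, with at most one arc leaving each agent and no directed cycle. It then has no undirected cycle either. Its \emph{roots}, which form the set $R(F)$, are the agents with no outgoing arc. Following the arcs from any agent leads to that agent's root. Define
\[
w(F)=\epsilon^{|R(F)|-1}\prod_{(j\to i)\in F}\delta P_{ij}\prod_{j\in R(F)}\Big(\sum_iP_{ij}\Big),\qquad W(P)=\sum_Fw(F),
\]
with $0^0=1$. The last product equals $1$ for a spending matrix. We include it so that $W$ is a linear form in each column.

When $W(P)>0$, we draw a random forest with probabilities $w(F)/W(P)$. For $\delta=1$ it is a spanning tree. Put
\[
t_{ij}=\Pr\big((j\to i)\in F\big),\qquad z_j=\Pr\big(j\in R(F)\big),
\]
so that $t_{jj}=0$. Finally, let $H_{ij}$ be the expected number of steps in which the Markov chain, started at $i$, reaches $j$. In particular $H_{jj}=0$.

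\begin{proposition}\label{prop:forest}
Suppose that $\delta<1$, or that $\delta=1$ and $P$ is irreducible.
\begin{enumerate}
\item[(a)] We have $x_j^0z_j\le x_j\le z_j$, and $x_j=z_j$ if $\delta=1$. Moreover $x_j=B_j/W(P)$, where $B_j>0$ does not depend on column $j$.
\item[(b)] There are numbers $r_{ij}\ge1$, independent of column $j$, such that Agent $j$ holds currency $1/\sum_ir_{ij}p_i$ if it switches to the column $p$. If $\delta=1$, then $r_{ij}=1+H_{ij}$. If $\delta<1$, then $r_{ij}\le1/(\epsilon x_j^0)$.
\item[(c)] The numbers $s_{ij}=r_{ij}y_{ij}$ satisfy $\sum_is_{ij}=1$ and
\begin{equation}\label{eq:share}
s_{ij}=\frac{P_{ij}}{W}\frac{\partial W}{\partial P_{ij}}=t_{ij}+z_jP_{ij}.
\end{equation}
In particular, $s_{ij}=t_{ij}+y_{ij}$ if $\delta=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the matrix-forest theorem \citep[Propositions 2 and 3, transposed]{chebotarev2002}. Let $L$ have zero column sums and off-diagonal entries $L_{ij}=-\omega_{ij}\le0$, and let $\omega(F)$ be the product of $\omega_{ij}$ over the arcs $j\to i$ of $F$. The theorem states that
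\[
\det(\epsilon I+L)=\sum_F\epsilon^{|R(F)|}\omega(F),\qquad
\operatorname{adj}(\epsilon I+L)_{jk}=\sum_{F:\ k\text{ has root }j}\epsilon^{|R(F)|-1}\omega(F).
\]
Take $L=\delta(I-P)$ with $\delta<1$. Then $\det(I-\delta P)=\epsilon W(P)$. Since $x=\epsilon(I-\delta P)^{-1}x^0$, we get
\begin{equation}\label{eq:B}
x_j=\frac{B_j}{W(P)},\qquad B_j=\sum_kx_k^0\sum_{F:\ k\text{ has root }j}w(F).
\end{equation}
Discounted averages tend to the time average as $\delta\to1$. So \eqref{eq:B} also holds at $\delta=1$ for every spending matrix with $W(P)>0$.

Only forests in which $j$ is a root occur in $B_j$, so $B_j$ does not depend on column $j$. It is positive: use the empty forest if $\delta<1$, and a spanning tree with root $j$ if $\delta=1$. Formula \eqref{eq:B} says that $x_j=\sum_kx_k^0\Pr(k\text{ has root }j)$, which gives (a).

As a linear form in column $j$, the polynomial $W$ has all its coefficients at least $B_j$. Hence $W$ stays positive after any switch by Agent $j$, and the first claim of (b) holds with $r_{ij}=B_j^{-1}\,\partial W/\partial P_{ij}$. Thus $1/r_{ij}$ is the currency of Agent $j$ when it pays everything to $i$. For $\delta<1$ this is at least $\epsilon x^0_j$. For $\delta=1$ it is the reciprocal of the mean return time to $j$, which is $1+H_{ij}$.

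For (c), the first two equalities follow from (a) and (b). The operator $P_{ij}\,\partial/\partial P_{ij}$ multiplies $w(F)$ by $1$ if $F$ contains $j\to i$, by $P_{ij}$ if $j$ is a root, and by $0$ otherwise. Summing over $F$ completes the proof.
\end{proof}

\textbf{Remarks}: By (b), Agent $j$ maximizes $u_j(y_{:j})$ subject to the linear budget $\sum_ir_{ij}y_{ij}=1$. In the spirit of \citet{cai2023}, we call $r_{ij}$ the \emph{real price} of product $i$ for Agent $j$. The number $s_{ij}$ is the share of that budget which goes to product $i$.

\section{Equilibria when products are substitutes}\label{sec:subs}

Throughout this section $\delta=1$, the utilities are given by \eqref{eq:ces} with $1<\sigma_j<\infty$, and every agent wants its own product, so $a_{jj}>0$. We write
\[
\eta_j=\sigma_j-1=\rho_j\sigma_j>0 .
\]
A \emph{trading class} of $P$ is a closed irreducible class of the Markov chain. When we work inside a trading class, we compute $x$, $y$, $r$, $s$ and $V$ as if the class were the whole economy and held one unit of currency.

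\subsection{An agent's optimal strategy}

\begin{proposition}\label{prop:demand}
A matrix $P$ is an equilibrium if and only if every agent $j$ belongs to a trading class $C$, inside which the vector $(s_{ij})_{i\in C}$ is proportional to $\big(a_{ij}^{\sigma_j}(U_{ij}/r_{ij})^{\eta_j}\big)_{i\in C}$. In that case, inside $C$,
\begin{equation}\label{eq:demand}
s_{ij}=a_{ij}^{\sigma_j}\Big(\frac{U_{ij}}{r_{ij}V_j}\Big)^{\eta_j}=a_{ij}\Big(\frac{U_{ij}y_{ij}}{V_j}\Big)^{\rho_j}.
\end{equation}
The payoffs in the whole economy are those inside $C$ multiplied by $\sum_{i\in C}x_i^0$.
\end{proposition}

\begin{proof}
Pure self-production gives a positive payoff, whereas a transient agent gets zero. So in an equilibrium every agent lies in a trading class. When this is so, each class keeps its initial currency. An agent who starts paying outside its class becomes transient, so only deviations inside the class matter.

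By Proposition~\ref{prop:forest}(b), choosing a column on $C$ amounts to choosing an arbitrary probability vector $(s_{ij})_{i\in C}$. H\"older's inequality gives
\[
V_j^{\rho_j}=\sum_{i\in C}a_{ij}(U_{ij}/r_{ij})^{\rho_j}s_{ij}^{\rho_j}\le\Big(\sum_{i\in C}a_{ij}^{\sigma_j}(U_{ij}/r_{ij})^{\eta_j}\Big)^{1/\sigma_j},
\]
with equality exactly under the stated proportionality. The last sum then equals $V_j^{\eta_j}$, which is the first equality in \eqref{eq:demand}. The second follows from it and from $s_{ij}=r_{ij}y_{ij}$.
\end{proof}

\subsection{One superintelligence on an arbitrary network}

Let Agent $1$ be a superintelligence and call the other agents humans. For all $j$ we take
\[
U_{1j}=Q\ge1,\qquad U_{ij}=1\quad(i\ne1).
\]
Further fixed differences in quality can be absorbed into the weights $a_{ij}$, up to a rescaling of each utility.

A \emph{supply chain} for a human $h$ is a path $1=j_0\to j_1\to\dots\to j_d=h$ in $G$ whose members are distinct and all want the product of Agent $1$. Its exponents are
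\[
g_k=1-(\eta_{j_0}+\dots+\eta_{j_{k-1}}),\qquad k=1,\dots,d.
\]
We call the chain \emph{viable} if
\begin{equation}\label{eq:viable}
\eta_{j_{k-1}}<\eta_{j_k}\,g_k\qquad\text{for }k=1,\dots,d,
\end{equation}
and \emph{weakly viable} if these inequalities hold with $\le$. Let $\gamma_h$ be the largest final exponent $g_d$ of a viable chain for $h$. Let $\bar\gamma_h$ be the largest final exponent of a weakly viable chain. Outside a set of elasticities of measure zero there are no ties in \eqref{eq:viable}, and then the two notions agree and $\gamma_h=\bar\gamma_h$.

\begin{theorem}\label{thm:one}
Under the assumptions of this section, the following hold for all sufficiently large $Q$. The lower limit on $Q$ and the implied constants depend only on the weights, the elasticities and $x^0$.
\begin{enumerate}
\item[(a)] In every equilibrium, each human $h$ in the trading class of Agent $1$ has a weakly viable supply chain, and $V_h=O(Q^{\bar\gamma_h})$. Every other human neither buys from nor sells to Agent $1$, and has $V_h\le1$.
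\item[(b)] There is an equilibrium in which the humans in the trading class of Agent $1$ are exactly those with a viable supply chain, and each of them has $V_h=\Omega(Q^{\gamma_h})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work inside a class $C$ that contains Agent $1$, and start with two observations.

First, if $a_{1j}>0$, put $K_{ij}=(a_{ij}/a_{1j})^{\sigma_j}$. The condition of Proposition~\ref{prop:demand} for Agent $j$ then says that, for every human $i\in C$,
\begin{equation}\label{eq:br}
\frac{P_{ij}}{P_{1j}}=K_{ij}Q^{-\eta_j}\Big(\frac{r_{1j}}{r_{ij}}\Big)^{\sigma_j},
\quad\text{or equivalently}\quad
\frac{s_{ij}}{s_{1j}}=K_{ij}\Big(\frac{r_{1j}}{Q\,r_{ij}}\Big)^{\eta_j}.
\end{equation}

Second, suppose that
\begin{equation}\label{eq:half}
P_{1i}\ge\tfrac12(1-P_{ii})\qquad\text{for every human }i\in C.
\end{equation}
Then a dollar that leaves a human goes next to Agent $1$ with probability at least $1/2$. Hence $H_{ij}\ge H_{1j}/2$ for $i\notin\{1,j\}$, and so
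\begin{equation}\label{eq:rhalf}
r_{ij}\ge r_{1j}/2\qquad(i\notin\{1,j\}).
\end{equation}

\medskip
\emph{Part (a).} A human outside the class of Agent $1$ buys only products of quality $1$, so its payoff is at most $1$. Now let $C$ be the class of Agent $1$ in an equilibrium, and suppose that it contains a human. All estimates below are uniform over equilibria as $Q\to\infty$.

\emph{Step 1: the random tree is a star with high probability.} Let $i$ be a human. Since $r_{ij}\ge1=r_{jj}$, formula \eqref{eq:demand} gives $s_{i1}=O(Q^{-\eta_1})$, and $s_{ij}=O(s_{jj})$ for every human $j$. A spanning tree rooted at a human contains an arc leaving Agent $1$. By Proposition~\ref{prop:forest},
\[
\sum_{j\ne1}x_j=\sum_{i\ne1}t_{i1}\le\sum_{i\ne1}s_{i1}=o(1).
\]
Since $s_{jj}=y_{jj}\le x_j$, it follows that $s_{1j}=1-o(1)$ for every $j\in C$. So every member of $C$ wants the product of Agent $1$, and \eqref{eq:demand} gives
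\begin{equation}\label{eq:Vy}
V_j=\Theta(Qy_{1j})\qquad(j\in C).
\end{equation}

For a human $j$ we get $t_{1j}=s_{1j}-y_{1j}=1-o(1)$. Thus the star, in which every human points to Agent $1$, has probability $1-o(1)$. Redirecting its arc $j\to1$ to another human $i$ produces a different spanning tree and multiplies the weight by $P_{ij}/P_{1j}$. Therefore $P_{ij}/P_{1j}=o(1)$, and \eqref{eq:half} holds for large $Q$. Now \eqref{eq:br} and \eqref{eq:rhalf} give
\begin{equation}\label{eq:small}
y_{ij}=O(Q^{-\eta_j}y_{1j}),\qquad s_{ij}=O(Q^{-\eta_j})\qquad(i\notin\{1,j\}).
\end{equation}

\emph{Step 2: follow the largest customers.} For a human $i\in C$, choose $j\ne i$ with the largest flow $y_{ij}$. This flow is positive, so $j\to i$ is an arc of $G$. Inflow equals outflow at $i$, and hence
\[
n\,y_{ij}\ge x_i(1-P_{ii})\ge y_{1i}.
\]
The expected time needed to leave $i$ is $1/(1-P_{ii})$, so $r_{ij}\ge1/(1-P_{ii})$. It follows that
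\[
n\,s_{ij}\ge x_i\ge s_{ii}=a_{ii}^{\sigma_i}V_i^{-\eta_i}.
\]
Combining these two displays with \eqref{eq:Vy} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:two}
V_i=O(Q^{-\eta_j}V_j),\qquad Q^{\eta_j}=O(V_i^{\eta_i}).
\end{equation}

For large $Q$ the first bound implies $V_i<V_j$. So, starting from $h$ and passing repeatedly to the largest customer, we reach Agent $1$ without repetition. In reverse order this is a supply chain $j_0\to\dots\to j_d$. Since $V_1\le Q$, the first bound in \eqref{eq:two} gives $V_{j_k}=O(Q^{g_k})$. The second then gives $Q^{\eta_{j_{k-1}}}=O(Q^{\eta_{j_k}g_k})$. There are finitely many chains, so for large $Q$ this chain must be weakly viable. This proves (a).

\medskip
\emph{Part (b).} Let $C$ consist of Agent $1$ and the humans with a viable chain. Let every agent outside $C$ only self-produce. By Proposition~\ref{prop:demand}, it suffices to find an irreducible matrix on $C$ that satisfies \eqref{eq:br} and gives the stated payoffs. We may assume that $C$ contains a human.

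For a human $i\in C$, let $b(i)$ be its predecessor on a viable chain that attains $\gamma_i$. Put $\gamma_1=1$. Initial segments of viable chains are viable, so $j=b(i)$ lies in $C$ and
\begin{equation}\label{eq:parent}
\gamma_i\le\gamma_j-\eta_j,\qquad \eta_j<\eta_i\gamma_i<\eta_i .
\end{equation}
In particular, iterating $b$ leads to Agent $1$. Fix $c>0$ with $c<K_{i,b(i)}3^{-\sigma_{b(i)}}$ for all humans $i\in C$.

\emph{Step 1: a box of candidate matrices.} We use variables $q_{ij}$, for $j\in C$ and $i\in C\setminus\{1,j\}$, and variables $\ell_i$, for humans $i\in C$. All of them lie in $[0,1/n]$, and we require in addition that
\begin{equation}\label{eq:floor}
q_{ij}\ge c\,Q^{-\eta_j}\qquad\text{when }j=b(i).
\end{equation}
For large $Q$ this box is nonempty.

Given a point of the box, consider the chain whose column $j$ is proportional to the vector with entry $1$ in row $1$, entries $q_{ij}$ in the rows $i\notin\{1,j\}$, and zeros elsewhere. It is irreducible by \eqref{eq:floor}. Scale its stationary flow so that the loop at Agent $1$ carries one unit. This flow has the form
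\[
Y_{1j}=\phi_j,\qquad Y_{ij}=q_{ij}\phi_j,\qquad\phi_1=1 .
\]
Add the loops $Y_{ii}=\ell_i$ at the humans, and normalize the columns of $Y$ to obtain $P$. Loops preserve the balance of flow, so $y$ is $Y$ divided by the sum of its entries. The matrix $P$ is irreducible, depends continuously on $(q,\ell)$, and satisfies \eqref{eq:half}.

The following estimates are uniform on the box. Balance at Agent $1$ gives $\sum_{j\ne1}\phi_j=\sum_{i\neq 1}q_{i1}\le1$. So the entries of $Y$ sum to a number between $1$ and $5$, and $\phi_j/5\le y_{1j}\le\phi_j$. The trees rooted at Agent $1$ have total weight at most $\prod_{j\ne1}(1-P_{jj})$. By \eqref{eq:half}, the star therefore has probability at least $2^{-n}x_1\ge2^{-n}/5$. For a human $j$ this gives $2^{-n}/5\le t_{1j}\le r_{1j}y_{1j}\le1$. Since also $r_{11}=\phi_1=1$, we have
\begin{equation}\label{eq:rphi}
r_{1j}=\Theta(1/\phi_j)\qquad(j\in C).
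\end{equation}
For $j=b(i)$, balance at $i$ gives
\begin{equation}\label{eq:phi}
2\phi_i\ge q_{ij}\phi_j\ge c\,Q^{-\eta_j}\phi_j .
\end{equation}
By induction along $b$, using \eqref{eq:parent} and \eqref{eq:rphi},
\begin{equation}\label{eq:phi2}
\phi_i=\Omega(Q^{\gamma_i-1}),\qquad r_{1i}/Q=O(Q^{-\gamma_i}).
\end{equation}

\emph{Step 2: a fixed point.} Define
\[
\hat q_{ij}=K_{ij}Q^{-\eta_j}(r_{1j}/r_{ij})^{\sigma_j},\qquad
\hat\ell_i=K_{ii}\,\phi_ir_{1i}\,(r_{1i}/Q)^{\eta_i}.
\]
Agent $j$ satisfies \eqref{eq:br} exactly when $q_{ij}=\hat q_{ij}$ for all $i$ and, if $j$ is a human, $\ell_j=\hat\ell_j$. Send $(q,\ell)$ to the coordinatewise projection of $(\hat q,\hat\ell)$ onto the box. This map is continuous, so it has a fixed point by Brouwer's theorem. We show that the projection changes no coordinate at this point.

By \eqref{eq:rhalf}, \eqref{eq:rphi} and \eqref{eq:phi2}, all the numbers $\hat q_{ij}$ and $\hat\ell_i$ are $o(1)$. They are also nonnegative. So for large $Q$ the only possible change is at a human $i$ with $\hat q_{ij}<cQ^{-\eta_j}$, where $j=b(i)$. Suppose that such a human exists, and choose one with the largest $\eta_i$.

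Every $k$ with $b(k)=i$ has $\eta_k>\eta_i$. Hence no coordinate of Agent $i$'s own column is changed, and Agent $i$ satisfies \eqref{eq:br}. By \eqref{eq:phi2} and \eqref{eq:parent},
\begin{equation}\label{eq:rest}
1-s_{1i}\le\sum_{k\ne1}\frac{s_{ki}}{s_{1i}}=O\big((r_{1i}/Q)^{\eta_i}\big)=O(Q^{-\eta_i\gamma_i})=o(Q^{-\eta_j}).
\end{equation}
Insert the triangle inequality $H_{k1}\le H_{ki}+H_{i1}$ into $H_{i1}=1+\sum_{k\ne1}P_{ki}H_{k1}$. After rearranging, we get
\[
P_{1i}H_{i1}\le P_{1i}+\sum_{k\ne1}P_{ki}r_{ki}.
\]
Multiply by $x_i$, divide by $y_{1i}$, and use \eqref{eq:rest}, \eqref{eq:phi} and \eqref{eq:rphi}:
\[
H_{i1}\le1+\frac{1-s_{1i}}{y_{1i}}=1+o(1/\phi_j)=1+o(r_{1j}).
\]
Therefore $r_{ij}\le H_{i1}+r_{1j}\le3r_{1j}$ for large $Q$. But then $\hat q_{ij}\ge K_{ij}3^{-\sigma_j}Q^{-\eta_j}>cQ^{-\eta_j}$, a contradiction.

The fixed point is thus an equilibrium. By \eqref{eq:phi2}, $V_h\ge a_{1h}^{1/\rho_h}Qy_{1h}=\Omega(Q^{\gamma_h})$.
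\end{proof}

\textbf{Remarks}: For a chain $1\to h$ with one link, \eqref{eq:viable} says that $\sigma_1+1/\sigma_h<2$, and the exponent is $2-\sigma_1$. Since $g_k<1$, the elasticities increase strictly along every weakly viable chain. So if all humans have the same elasticity, the benefits cannot pass from one human to the next: for large $Q$, a human who does not sell to the superintelligence cannot buy from it. By Proposition~\ref{prop:demand}, universal self-production is always an equilibrium as well.

\subsection{Several superintelligences}

Now let a nonempty set $\mathcal A$ of agents sell products of quality $Q$. The remaining agents are humans and sell products of quality $1$. Part (a) below is the counterpart of Theorem~6 of \citet{cai2026}.

\begin{theorem}\label{thm:many}
Under the assumptions of this section, the following hold for all sufficiently large $Q$.
\begin{enumerate}
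\item[(a)] If $\sigma_j+1/\sigma_h>2$ for every $j\in\mathcal A$ and every human $h$, then no equilibrium has any purchase between $\mathcal A$ and the humans. This applies whenever all agents have the same elasticity.
\item[(b)] If some $j\in\mathcal A$ and some human $h$ want each other's products and $\sigma_j+1/\sigma_h<2$, then they trade in some equilibrium, with $V_h=\Omega(Q^{2-\sigma_j})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), suppose that a trading class of an equilibrium contains a member of $\mathcal A$ and a human $h$, and work inside it. Every spanning tree rooted at $h$ contains an arc from $\mathcal A$ to a human. With $\eta=\min_{j\in\mathcal A}\eta_j$, Proposition~\ref{prop:forest} and \eqref{eq:demand} give
\[
x_h\le\sum_{j\in\mathcal A,\ i\notin\mathcal A}s_{ij}=O(Q^{-\eta}).
\]
On the other hand, $x_h\ge s_{hh}=a_{hh}^{\sigma_h}V_h^{-\eta_h}$ and $V_h\le Qx_h$. Together these give $x_h\ge a_{hh}Q^{-\rho_h}$. The hypothesis says that $\eta>\rho_h$, so the two bounds are incompatible for large $Q$. The last sentence of (a) holds because $\sigma+1/\sigma>2$ for $\sigma>1$.

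For (b), apply Theorem~\ref{thm:one}(b) to the pair $\{j,h\}$ and let all other agents only self-produce.
\end{proof}

\subsection{Two examples}

Take one superintelligence and one human who both want both products, with $\sigma_1=\sigma_2=3/2$. If each myopically maximized its utility per dollar, we would have $P_{21}=\Theta(Q^{-1/2})$ and $P_{12}\to1$. The human's utility would then grow like $\sqrt Q$. By Theorem~\ref{thm:many}, far-sighted agents do not trade at all once $Q$ is large. The reason is a feedback. The human expects its money to return slowly, so it self-produces more. This delays the return of the superintelligence's money and raises the real price of the human product. The superintelligence then buys still less.

Next take three agents. Agent $1$ wants products $1$ and $2$, Agent $2$ wants all three, and Agent $3$ wants products $1$ and $3$. If $(\sigma_1,\sigma_2,\sigma_3)=(1.1,1.2,1.5)$, the chain $1\to2\to3$ is viable, because $0.1<0.2\times0.9$ and $0.2<0.5\times0.7$. The best equilibrium utilities of Agents $2$ and $3$ are then $\Theta(Q^{0.9})$ and $\Theta(Q^{0.7})$. If $\sigma_3$ is lowered to $1.25$, then $0.2>0.25\times0.7$, and for large $Q$ Agent $3$ is isolated in every equilibrium.

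\section{Equilibria when products are complements}\label{sec:comp}

We now drop the assumptions of Section~\ref{sec:subs}. We say that products are \emph{complements} if each function
\[
\psi_j(\theta)=\log u_j(\exp\theta)
\]
is concave, where $\theta$ is indexed by the products that Agent $j$ wants and the exponential acts on each entry. The logarithm of a sum of exponentials is convex, so this class contains all CES utilities with $\sigma_j\le1$. Different agents may have different utilities of this kind.

A spending matrix is \emph{full} if $P_{ij}>0$ exactly on the arcs $j\to i$ of $G$. An equilibrium is \emph{positive} if every payoff is positive. At a full matrix we define the \emph{marginal weights}
\[
e_{ij}(P)=\frac{P_{ij}}{u_j(P_{:j})}\,\frac{\partial u_j}{\partial p_i}(P_{:j}).
\]
By Euler's identity, $e(P)$ is again a full spending matrix. For Cobb--Douglas agents, $e(P)=a$ at every full $P$.

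\subsection{Uniqueness}

\begin{proposition}\label{prop:unique}
Suppose that products are complements, and that $\delta<1$ or $G$ is strongly connected.
\begin{enumerate}
\item[(a)] A matrix $P$ is a positive equilibrium if and only if it is full and $e(P)=s(P)$. There is at most one such matrix.
\item[(b)] If $\delta<1$, a positive equilibrium exists, and there is no other equilibrium.
\item[(c)] If a positive equilibrium exists, then best responses taken in a fixed cyclic order converge to it from every full matrix.
\end{enumerate}
\end{proposition}

\begin{proof}
For any full $P'$, the concavity of $\psi_j$ and the continuity of $u_j$ give
\begin{equation}\label{eq:tangent}
u_j(p)\le u_j(P'_{:j})\prod_{i:\,P'_{ij}>0}(p_i/P'_{ij})^{e_{ij}(P')}.
\end{equation}
So an agent with positive payoff buys every product that it wants. In particular, Proposition~\ref{prop:forest} applies at every positive equilibrium, as it does at every full matrix. The payoff from a column $p$ is then $u_j(p)/\sum_ir_{ij}p_i$. This ratio is unchanged by scaling $p$. When it is positive, it increases if an unwanted purchase is deleted. Hence positive equilibria are full, and only deviations to full matrices need to be considered.

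For a vector $\theta$ indexed by the arcs of $G$, let $\exp\theta$ be the matrix with entries $\exp\theta_{ij}$ on these arcs and zeros elsewhere. Put
\[
\Phi(\theta)=\sum_j\psi_j(\theta_{:j})-\log W(\exp\theta).
\]
Adding a constant to a column of $\theta$ does not change $\Phi$. We therefore identify the full matrices with the space $\mathcal L$ of those $\theta$ whose columns sum to zero. By Proposition~\ref{prop:forest}(a), the difference $\log V_j-\Phi$ does not depend on column $j$. By \eqref{eq:share}, $\partial\Phi/\partial\theta_{ij}=e_{ij}-s_{ij}$.

We claim that $\Phi$ is strictly concave on $\mathcal L$. Each monomial of $W(\exp\theta)$ selects one arc of $G$ leaving each agent and has a nonnegative coefficient. Draw a monomial with probability proportional to its contribution. The second derivative of $\log W(\exp\theta)$ in a direction $\xi$ is the variance of the sum of $\xi$ over the selected arcs. For each $j$, some forest of positive weight has $j$ as a root. Its monomials let the arc leaving $j$ vary freely while the other arcs stay fixed. So the variance vanishes only if every column of $\xi$ is constant, which for $\xi\in\mathcal L$ means $\xi=0$. This proves the claim.

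A positive equilibrium is a critical point of $\Phi$. Conversely, a critical point is the unique maximizer of $\Phi$ on $\mathcal L$, so no agent can improve on it. This proves (a).

If $\delta<1$, then $W\ge\epsilon^{n-1}$ on spending matrices. The function $\prod_ju_j/W$ is therefore continuous on the compact set of spending matrices supported on $G$. It is positive exactly at the full ones, so $\Phi$ attains its maximum. Also, every agent can secure a positive payoff, because $x_j\ge\epsilon x_j^0$. So every equilibrium is positive. This proves (b).

For (c), a strictly concave function on $\mathcal L$ that has a maximizer has compact upper level sets. Best responses therefore exist, are unique, and are continuous. Let $T$ be the map given by one round of best responses. It increases $\Phi$ strictly, except at the equilibrium. The iterates of $T$ stay in a compact set, and each of their limit points satisfies $\Phi(T\theta)=\Phi(\theta)$. Hence the equilibrium is their only limit point.
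\end{proof}

\subsection{Trading blocs of patient agents}

Let $a$ be a nonnegative matrix and let $S$ be a set of at least two agents. For a partition $\Pi$ of $S$, let $a(\Pi)$ be the sum of $a_{ij}$ over the ordered pairs $i,j\in S$ that lie in different parts. The \emph{strength} of $S$ is
\[
\kappa_a(S)=\min_{\Pi:\ |\Pi|\ge2}\ \frac{a(\Pi)}{|\Pi|-1}.
\]
Give each undirected edge $\{i,j\}$ the capacity $a_{ij}+a_{ji}$. By the theorem of \citet{tutte1961} and \citet{nash1961}, the strength is the largest total weight of spanning trees of $S$ that fit within these capacities. It can be computed in polynomial time \citep{cunningham1985}. Our proofs use only the definition.

The next proposition says that the random forest connects agents through the arcs of large flow whenever this is possible. Exchanging arcs in a directed forest may destroy its orientation, so we first compare the forest with an undirected tree.

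\begin{proposition}\label{prop:heavy}
Consider a sequence of spending matrices and discount factors $\delta<1$ with $\delta\to1$. Divide the arcs between distinct agents into a fixed set of \emph{heavy} arcs and a set of \emph{light} arcs. Suppose that $\epsilon$ and the flow on each light arc are of smaller order than the flow on each heavy arc. Let $C$ be a connected component of the undirected graph of heavy arcs. Then, with probability tending to $1$, the heavy arcs of $F$ inside $C$ form a spanning tree of $C$.
\end{proposition}

\begin{proof}
Form an undirected multigraph on $N\cup\{0\}$. Each arc $j\to i$ with $i\ne j$ gives an edge of weight $\delta y_{ij}$. Each agent $j$ is joined to $0$ by an edge of weight $\epsilon(x_j+x_j^0)$. Let $\omega(T)$ be the product of the edge weights of a spanning tree $T$, and let $Z=\sum_T\omega(T)$.

Put $M=(I-\delta P)\operatorname{diag}(x)$. Because $x=\delta Px+\epsilon x^0$, the total edge weight at $j$ is $2(x_j-\delta y_{jj})=2M_{jj}$. So $M+M^{\mathsf T}$ is the Laplacian of the multigraph with row and column $0$ deleted. It is positive definite, and its determinant is $Z$ by Kirchhoff's theorem.

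Write $M=D+E$ with $D$ symmetric and $E$ skew-symmetric. The nonzero eigenvalues of the skew-symmetric matrix $D^{-1/2}ED^{-1/2}$ come in conjugate imaginary pairs. This gives the inequality of \citet{ostrowski1951}:
\[
\det M=\det D\cdot\det(I+D^{-1/2}ED^{-1/2})\ge\det D=2^{-n}Z .
\]
For a forest $F$, let $\hat F$ be the spanning tree obtained by joining its roots to $0$. Then
\[
\Pr(F)=\frac{\prod_{(j\to i)\in F}\delta y_{ij}\ \prod_{j\in R(F)}\epsilon x_j}{\det M}\le2^n\,\frac{\omega(\hat F)}{Z}.
\]

Suppose that the ends of some heavy arc are not joined by an undirected path of heavy arcs of $F$. The path between them in $\hat F$ then contains a light arc or an edge to $0$. Exchange this edge for the heavy arc, and call the new spanning tree $T$. We have $\omega(\hat F)=o(1)\,\omega(T)$ and $\omega(T)\le Z$, so $\Pr(F)\to0$. There are finitely many forests, and the proposition follows.
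\end{proof}

For $i\ne j$, let $\kappa_{ij}$ be the largest value of $\kappa_a(S)$ over the sets $S$ that contain $i$ and $j$.

\begin{theorem}\label{thm:blocs}
Suppose that all agents have Cobb--Douglas utilities with weights $a$, on an arbitrary demand graph. The maximal sets of strength greater than $1$ are disjoint. Call these sets, together with the remaining single agents, the \emph{blocs}. For $\delta<1$, let $y$ be the flow of the unique equilibrium. As $\delta\to1$, every arc $j\to i$ of $G$ satisfies the following.
\begin{enumerate}
\item[(a)] If $i$ and $j$ lie in the same bloc, then $y_{ij}$ stays bounded away from $0$.
\item[(b)] If they lie in different blocs, then $y_{ij}\to0$. If moreover $\kappa_{ij}\ne1$, then $y_{ij}=\Theta(1-\delta)$.
\end{enumerate}
Let $\beta_j$ be the total weight that Agent $j$ puts on products from outside its bloc. If $\kappa_{ij}\ne1$ for all such products $i$ that it wants, then
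\[
V_j=\Theta\Big((1-\delta)^{\beta_j}\prod_iU_{ij}^{a_{ij}}\Big).
\]
The implied constants depend only on $a$ and $x^0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:unique}, the equilibrium is determined by $s=a$, so it does not depend on $U$. Proposition~\ref{prop:forest} then gives
\begin{equation}\label{eq:sandwich}
y_{ij}\le a_{ij}-t_{ij}\le y_{ij}/x_j^0,\qquad y_{ij}=a_{ij}/r_{ij}\ge\epsilon x_j^0a_{ij}.
\end{equation}
Since $t_{jj}=0$, this proves (a) for loops. From now on, arcs join distinct agents.

Take any sequence $\delta\to1$. Pass to a subsequence along which all $t_{ij}$ and $y_{ij}$ converge, to $t^*_{ij}$ and $y^*_{ij}$, and all $y_{ij}/\epsilon$ converge in $[0,\infty]$. It suffices to prove (a) and (b) along such subsequences. By \eqref{eq:sandwich},
\begin{equation}\label{eq:strict}
a_{ij}\ge t^*_{ij},\quad\text{with strict inequality if and only if }y^*_{ij}>0.
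\end{equation}

First apply Proposition~\ref{prop:heavy}, calling an arc heavy if $y^*_{ij}>0$. Let $C$ be a component with at least two agents, and let $\Pi$ be a partition of $C$ with at least two parts. A spanning tree of $C$ has at least $|\Pi|-1$ arcs between different parts, so $t^*(\Pi)\ge|\Pi|-1$. Some heavy arc joins different parts, so \eqref{eq:strict} gives $a(\Pi)>|\Pi|-1$. Thus $\kappa_a(C)>1$.

Conversely, suppose that a set $S$ meets $k\ge2$ components, and let $\Pi$ be the partition of $S$ that they induce. With probability tending to $1$, the forest connects each of these components internally. As it has no cycle, it then has at most $k-1$ arcs between them. All arcs between components are light, so $a(\Pi)=t^*(\Pi)\le k-1$. Thus $\kappa_a(S)\le1$.

It follows that the maximal sets of strength greater than $1$ are exactly the components with at least two agents. They are therefore disjoint, and $y^*_{ij}=0$ between different blocs. A light arc inside a component would close a cycle with the heavy spanning tree. Such an arc has $t^*_{ij}=0$, and hence $a_{ij}=0$ by \eqref{eq:strict}. So all arcs of $G$ inside a bloc are heavy. This proves (a) and the first claim of (b).

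Now apply Proposition~\ref{prop:heavy} again, calling an arc heavy if $y_{ij}/\epsilon\to\infty$. Every partition $\Pi$ of a component satisfies $a(\Pi)\ge t^*(\Pi)\ge|\Pi|-1$. So every heavy arc has $\kappa_{ij}\ge1$. An arc between different blocs has $\kappa_{ij}\le1$. If $\kappa_{ij}\ne1$, it is therefore light, which means $y_{ij}=O(\epsilon)$. The matching lower bound is in \eqref{eq:sandwich}.

The last claim follows from $V_j=\prod_i(U_{ij}y_{ij})^{a_{ij}}$.
\end{proof}

\textbf{Remarks}: Under the currency growth interpretation, and apart from ties, trade between blocs is only of the order of the newly issued currency. The blocs do not depend on the qualities $U_{ij}$. No improvement of an AI agent's product brings a human into its bloc.

\subsection{Existence without discounting}

\begin{theorem}\label{thm:exist}
Suppose that $\delta=1$, that products are complements, and that $G$ is strongly connected. A positive equilibrium exists if and only if $\kappa_{e(P')}(N)>1$ for at least one full matrix $P'$. It is then unique. In particular:
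\begin{enumerate}
\item[(a)] With Cobb--Douglas utilities, a positive equilibrium exists if and only if
\[
a(\Pi)>|\Pi|-1\quad\text{for every partition $\Pi$ of the agents with }|\Pi|\ge2 .
\]
\item[(b)] With CES utilities and $\sigma_j<1$ for all $j$, a positive equilibrium always exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be any full matrix, and let $\Pi$ be a partition of $N$ with at least two parts. Every spanning tree has at least $|\Pi|-1$ arcs between different parts, and $y(\Pi)>0$ by irreducibility. So
\begin{equation}\label{eq:cross}
s(\Pi)=t(\Pi)+y(\Pi)>|\Pi|-1 .
\end{equation}
At a positive equilibrium $e=s$, which proves necessity.

For sufficiency, put $a=e(P')$, and consider first the Cobb--Douglas economy with these weights. It has a single bloc. By Theorem~\ref{thm:blocs}(a) and $P_{ij}\ge y_{ij}$, its discounted equilibria have a full limit point $P^*$ as $\delta\to1$. Since $W(P^*)>0$ at $\delta=1$, formula \eqref{eq:share} shows that $s$ is continuous in $(\delta,P)$ at $(1,P^*)$. Hence $s(P^*)=a$ at $\delta=1$.

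This says that the strictly concave function
\[
\Phi_a(\theta)=\sum_{(j\to i)\in G}a_{ij}\theta_{ij}-\log W(\exp\theta)
\]
has a maximizer on $\mathcal L$. So its upper level sets are compact. By \eqref{eq:tangent}, the function $\Phi$ of the given economy is at most $\Phi_a$ plus a constant. Hence $\Phi$ also attains its maximum, which is a positive equilibrium. Uniqueness is Proposition~\ref{prop:unique}(a).

Statement (a) is the case in which $e(P')$ is constant. In case (b), the column $e_{:j}(P')$ is proportional to $\big(a_{ij}(U_{ij}P'_{ij})^{\rho_j}\big)_i$ on the wanted products, and $\rho_j\ne0$. So $e(P')$ ranges over all full matrices. Choose $P'$ with $e(P')=s(P)$ for some full $P$, and apply \eqref{eq:cross}.
\end{proof}

\textbf{Remarks}: Let AI products have quality $Q$ and human products quality $1$. In case (a), the positive equilibrium does not depend on $Q$. A human's utility in it is proportional to $Q^\alpha$, where $\alpha$ is that human's total weight on AI products. In case (b), a human $h$ who wants some human product $i$ has $V_h\le a_{ih}^{1/\rho_h}$ for every $Q$. This is the bottleneck effect discussed by \citet{aghion2019}.

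\subsection{Examples with two and three agents}

For two Cobb--Douglas agents who want each other's products, the condition is $a_{12}+a_{21}>1$. It plays the role of the doubling condition of \citet{cai2026}. The positive equilibrium has $y_{jj}=a_{jj}$ and $y_{12}=y_{21}=(a_{12}+a_{21}-1)/2$.

Now let each of three Cobb--Douglas agents put weight $\alpha\in(0,1)$ on its own product and weight $(1-\alpha)/2$ on each other product. Every pair has strength $1-\alpha<1$, while the whole economy has strength $3(1-\alpha)/2$. So a positive equilibrium exists at $\delta=1$ exactly when $\alpha<1/3$. For $1/3<\alpha<1/2$, every division into two groups passes the test in Theorem~\ref{thm:exist}(a). Nevertheless, all trade between distinct agents vanishes at rate $1-\delta$. The criterion therefore cannot be reduced to comparisons between two groups.

Table~\ref{tb:summary} collects the results for CES utilities.

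\begin{table}[!hbt]
\begin{center}
\small
\renewcommand\arraystretch{1.4}
\begin{tabular}{|p{5.2cm}|p{7.4cm}|c|}
\hline
Setting & Equilibrium result & Theorem\\ \hline
$1<\sigma_j<\infty$, $a_{jj}>0$, $\delta=1$; one superintelligence, $Q$ large & Apart from ties, human $h$ can trade with it exactly when $h$ has a viable chain; the best utility is $\Theta(Q^{\gamma_h})$ & \ref{thm:one}\\ \hline
Common $\sigma\in(1,\infty)$, $a_{jj}>0$, $\delta=1$; any number of superintelligences, $Q$ large & No trade between humans and superintelligences & \ref{thm:many}\\ \hline
All $\sigma_j=1$, $\delta\to1$ & Trade survives exactly inside blocs & \ref{thm:blocs}\\ \hline
All $\sigma_j=1$, $\delta=1$, $G$ strongly connected & One positive equilibrium if $\kappa_a(N)>1$, and none otherwise & \ref{thm:exist}\\ \hline
All $\sigma_j<1$, $\delta=1$, $G$ strongly connected & Exactly one positive equilibrium & \ref{thm:exist}\\ \hline
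\end{tabular}
\end{center}
\caption{Equilibria of the $n$-agent economy with differentiated products.}
\label{tb:summary}
\end{table}

\section{Conclusions and Future Directions}\label{sec:concl}

The uselessness of superintelligence in the Markov chain economy does not depend on perfect substitution. When agents want their own products and the gap in quality is large enough, it holds for every common elasticity greater than $1$. It is not inevitable either. In that setting, humans can gain without bound if the superintelligence is sufficiently less willing to substitute between products than they are. For Cobb--Douglas agents, quality plays no role in whether trade survives. What matters is whether the preference weights pack more than one spanning tree.

Several cases remain open. Theorem~\ref{thm:one} does not decide ties in \eqref{eq:viable}, and it does not say whether agents can learn to reach the trading equilibrium. With several superintelligences, Theorem~\ref{thm:many} gives the sharp threshold for trade between the two groups when everyone wants every product, but it does not classify individual humans on general networks. We have not treated economies that mix complements with substitutes. Finally, as in the original model, prices are fixed and spending patterns do not change over time. It would be valuable to know which of these thresholds remain when agents can set prices or react to past trades.

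\end{document}
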